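# Approachability under Arbitrary Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lehrer's extension of Blackwell's approachability theorem, payoffs are random variables and each coordinate is averaged only over the stages at which it is active. We ask which sets can be approached however the coordinates are activated. On a nonatomic space, a weakly closed set has this property if and only if it contains a set all of whose sections satisfy Blackwell's dual condition. Equivalently, it contains a set that satisfies Lehrer's sufficient condition. For intersections of two half-spaces, affine subspaces, lower sets and solid sets, the smaller set can be taken to be a box. For three half-spaces this is false.

## 1 Introduction

In the repeated game of Blackwell (1956) payoffs are vectors, and player 1 tries to steer their average into a set $C$. If $C$ is closed and convex, he can do so exactly when the *dual condition* holds: every mixed action of player 2 has a reply whose expected payoff lies in $C$.

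Lehrer (2002) let the coordinates range over a probability space. He also introduced an *indicator*, which specifies after each history the coordinates that are active. Each coordinate then has its own clock and is averaged by that clock. One may think of a population of individuals who show up at different times and are all served by one common action. Lehrer gave a sufficient condition for approachability, in which the inner product is weighted by the reciprocals of the clocks.

Player 1 often has no say in who shows up. We therefore ask: *which sets are approachable under every indicator?* We call these sets universally approachable. On a nonatomic space the answer has three parts.

First, a weakly closed set, convex or not, is universally approachable if and only if it contains a set all of whose sections satisfy the dual condition. This happens if and only if it contains a set that satisfies Lehrer's condition for all weights, so that condition has a converse (Theorem 5). A single strategy then serves all indicators, and almost every coordinate converges at the iterated-logarithm rate of its own clock (Theorem 4).

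Second, the criterion can often be solved. The obvious way to be indifferent to the clocks is to keep each coordinate in a fixed interval of its own, that is, to approach a box. For an intersection of two half-spaces, an affine subspace, a lower set or a solid set, player 1 can do no better (Theorems 1 and 2). For instance, he can equalize the mean payoffs of two groups only if he can pin down the payoff of each individual. With three half-spaces he can do strictly better than with any box (Theorem 3).

Third, control of the clocks is worth exactly as much as private information. The best bound that player 1 can guarantee on the mean payoff of the population is the concavified value of Aumann and Maschler (1995) (Theorem 6).

Activation was applied to calibration and regret by Lehrer (2001, 2003). Perchet (2014, Section 1.3) treats it for convex product sets. Kwon, Wan and Ziliotto (2026) allow time-dependent inner products and obtain coordinate-specific rates for an orthant. Chzhen, Giraud and Stoltz (2021) use approachability to compare groups whose arrivals are i.i.d. Without activation and in finite dimension, Hou (1971) and Spinat (2002) proved that every approachable set contains a B-set, and As Soulaimani, Quincampoix and Sorin (2009) related B-sets to invariant sets of a differential game. Theorem 5 is a result of this kind. We know of no earlier necessary and sufficient condition under arbitrary activation for targets that couple the coordinates.

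Section 2 gives the model. Section 3 is geometric, and Sections 4 and 5 apply it to the repeated game. Section 6 makes the connection with incomplete information. Section 7 shows that nonatomicity is needed and refutes a conjecture of Lehrer about closest points.

## 2 Approachability under Every Indicator

Let $(\Omega,\mathcal F,\mu)$ be a probability space, and let $L_2=L_2(\Omega,\mathcal F,\mu)$. The players have finite action sets $I$ and $J$. The payoff $G(i,j)\in L_2$ is extended bilinearly to mixed actions $p\in\Delta(I)$ and $q\in\Delta(J)$. Set $B=1+\max_{i,j}|G(i,j)|$.

An *indicator* assigns to each history $(i_1,j_1,\dots,i_{n-1},j_{n-1})$ the set $A_n\in\mathcal F$ that is active at stage $n$. The clock and the average payoff are
$$t_n=\sum_{m\le n}1_{A_m},\qquad \bar Y_n=\frac1{t_n}\sum_{m\le n}1_{A_m}G(i_m,j_m),$$
with $0/0=0$. The indicator is *proper* if $t_n\to\infty$ $\mu$-a.e. along every play.

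**Definition 1** A nonempty closed set $C\subset L_2$ is *approachable under an indicator* if player 1 has a strategy such that, against every strategy of player 2, $\operatorname{dist}(\bar Y_n,C)\to0$ with probability one. It is *universally approachable* if it is approachable under every proper indicator.

**Remark.** The strategy may depend on the indicator, and the distance is that of $L_2$. Lehrer requires instead that $R_n=\bar Y_n-\operatorname{Proj}_C\bar Y_n$ tend to zero $\mu$-a.e. For convex $C$ this implies our requirement: for $c\in C$ we have $\|R_n\|^2\le\langle |R_n|,B+|c|\rangle$, and a norm-bounded sequence that tends to zero a.e. does so weakly. Our necessary conditions for convex sets thus apply to his notion too. In the other direction we will obtain points $z_n\in C$ with $\bar Y_n-z_n\to0$ a.e. Section 7.2 explains why we do not insist on closest points.

Write $x[A,g]=1_{A^c}x+1_Ag$ for the result of overwriting $x$ by $g$ on $A$.

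**Definition 2** A nonempty set $D\subset L_2$ is *stable* if for every $x\in D$, $A\in\mathcal F$ and $q$ there is $p$ such that $x[A,G(p,q)]\in D$.

In words, every nonempty section of $D$, obtained by freezing the coordinates outside $A$, satisfies the dual condition in the game restricted to $A$.

**Definition 3** A nonempty weakly compact set $D$ is an *L-set* if for every $f\in L_2$, every closest point $x\in D$ to $f$, and every measurable $w:\Omega\to[0,1]$, there is $p$ such that
$$\langle w(f-x),\,G(p,q)-x\rangle\le0\quad\text{for all }q.\tag{2.1}$$

With $w=1_{A_n}/t_n$, this is the inequality in Theorem 6 of Lehrer (2002), without the error terms.

**Definition 4** A *box* is a set $[a,b]=\{f:a\le f\le b\}$, where $a\le b$ are in $L_2$. It is *good* if for every $q$ there is $p$ with $G(p,q)\in[a,b]$.

Good boxes are stable. We write $h_D(\lambda)=\sup_{x\in D}\langle\lambda,x\rangle$, so that $h_{[a,b]}(\lambda)=\langle\lambda^+,b\rangle-\langle\lambda^-,a\rangle$.

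## 3 The Geometry of Stable Sets

In this section $\mu$ is nonatomic. By Lyapunov's convexity theorem, for a measurable $w:\Omega\to[0,1]$ and finitely many $\phi\in L_1$ there is a set $A$ with $\int_A\phi=\int w\phi$ for all of them. Hence there is a net of sets $A_\alpha$ such that
$$\int_{A_\alpha}\phi\,d\mu\to\int w\phi\,d\mu\quad\text{for every }\phi\in L_1.\tag{3.1}$$

### 3.1 Stability and Lehrer's condition

**Lemma 1** *If $D$ is stable, then so are $D\cap[-B,B]$ and its weak closure. The latter is weakly compact.*

**Proof.** Taking $A=\Omega$ shows that the intersection is nonempty, and overwriting preserves $[-B,B]$. If $x_\alpha\to x$ weakly and $p_\alpha\to p$, then $x_\alpha[A,G(p_\alpha,q)]\to x[A,G(p,q)]$ weakly. As $\Delta(I)$ is compact, stability passes to the weak closure. Finally, $[-B,B]$ is weakly compact. ■

**Proposition 1** *Suppose that $D$ is nonempty and weakly compact. The following are equivalent:*

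*(a) $D$ is stable;*

*(b) for every $x\in D$, measurable $w:\Omega\to[0,1]$ and $q$ there is $p$ with $x+w(G(p,q)-x)\in D$;*

*(c) $D$ is an L-set.*

**Proof.** Assume (a). Take $A_\alpha$ as in (3.1), and $p_\alpha$ with $x[A_\alpha,G(p_\alpha,q)]\in D$. Along a subnet $p_\alpha\to p$, and these points converge weakly to $x+w(G(p,q)-x)$. This gives (b).

Assume (b), let $x$ be closest to $f$, and fix $w$ and $q$. For $0<s\le1$ there is $p_s$ such that $x+sv_s\in D$, where $v_s=w(G(p_s,q)-x)$. Since $\|f-x-sv_s\|\ge\|f-x\|$, we have $2\langle f-x,v_s\rangle\le s\|v_s\|^2$. A limit point of $p_s$ as $s\to0$ satisfies (2.1) for this $q$. The minimax theorem gives one $p$ for all $q$, which proves (c).

Assume (c), and fix $x\in D$, $A$, $q$ and an integer $k$. Set $y_0=x$ and
$$y_{m+1}=y_m+k^{-2}1_A(G(p_m,q)-y_m),$$
where $p_m$ satisfies (2.1) for $f=y_m$, a closest point $x_m$, and $w=1_A$. Then
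$$\langle y_m-x_m,\,1_A(G(p_m,q)-y_m)\rangle\le-\|1_A(y_m-x_m)\|^2\le0.$$
Expanding $\|y_{m+1}-x_m\|^2$ gives $\operatorname{dist}(y_{m+1},D)^2\le\operatorname{dist}(y_m,D)^2+ck^{-4}$, with $c=\|2B+|x|\|^2$. Thus $\operatorname{dist}(y_{k^3},D)^2\le c/k$. Moreover,
$$y_{k^3}=x\big[A,\ \theta_kx+(1-\theta_k)G(\bar p_k,q)\big]$$
for some $\bar p_k\in\Delta(I)$, where $\theta_k=(1-k^{-2})^{k^3}\to0$. A limit point $p$ of $\bar p_k$ satisfies $x[A,G(p,q)]\in D$. ■

### 3.2 Two directions

**Theorem 1** *Suppose that $D$ is stable and $\lambda,\lambda'\in L_2$. Then there is a good box $Q$ with $h_Q(\lambda)\le h_D(\lambda)$ and $h_Q(\lambda')\le h_D(\lambda')$.*

**Proof.** *Step 1: reduction to one inequality.* A good box remains good when intersected with $[-B,B]$. The pairs $(a,b)$ that define good boxes inside $[-B,B]$ form a convex weakly compact set, on which $h_{[a,b]}(\lambda)$ is affine and weakly continuous. We claim that for all $\lambda,\lambda'$,
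$$\gamma:=\min_{Q\text{ good}}\big(h_Q(\lambda)+h_Q(\lambda')\big)\le h_D(\lambda)+h_D(\lambda').\tag{3.2}$$

By Lemma 1 we may assume that $D\subset[-B,B]$. The points $(h_Q(\lambda),h_Q(\lambda'))$, for good $Q\subset[-B,B]$, form a compact convex planar set. If the theorem failed, a functional with nonnegative coefficients $(\pi,\pi')$ would strictly separate this set from the quadrant below $(h_D(\lambda),h_D(\lambda'))$. This would contradict (3.2) for the pair $\pi\lambda,\pi'\lambda'$.

*Step 2: reduction to simple functions.* Both sides of (3.2) are Lipschitz in $(\lambda,\lambda')$. Let $G'$ be another payoff function, and put $e=\max_{i,j}|G(i,j)-G'(i,j)|$. Then $D+[-e,e]$ is stable for $G'$. Also, if $[a,b]$ is good for $G'$, then $[a-e,b+e]$ is good for $G$. So (3.2) for $G'$ implies (3.2) for $G$ with error at most $2\langle|\lambda|+|\lambda'|,e\rangle$.

We may therefore assume that $G$, $\lambda$ and $\lambda'$ are constant on the cells of a finite partition of $\Omega$, and again that $D\subset[-B,B]$.

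Fix $\varepsilon>0$ and an $\varepsilon$-net $q_1,\dots,q_M$ of $\Delta(J)$ in the $\ell_1$ norm. For any $p_1,\dots,p_M$, the box
$$P=\big[\min_rG(p_r,q_r),\ \max_rG(p_r,q_r)\big]$$
becomes good when widened by $\varepsilon B$ on each side. Hence
$$h_P(\lambda)+h_P(\lambda')\ge\gamma':=\gamma-\varepsilon\langle|\lambda|+|\lambda'|,B\rangle.\tag{3.3}$$

*Step 3: a second-difference inequality.* Fix $N$. Call a measurable set a *sample* if it contains the fraction $1/(N+M)$ of every cell. For an $N$-tuple $\nu=(\nu_1,\dots,\nu_N)$ of functions constant on cells, put
$$H(\nu)=\sup\sum_{l=1}^N\int_{S_l}\nu_l\,x\,d\mu,$$
the supremum being over $x\in D$ and disjoint samples $S_1,\dots,S_N$. The function $H$ is finite and subadditive. For $m=0,\dots,N+1$ define the tuple $\nu^m$ by
$$\nu^m_l=(m-l)^+\lambda+(l-m)^+\lambda'.$$
We show that
$$H(\nu^{m+1})+H(\nu^{m-1})\ge2H(\nu^m)+\frac{\gamma'}{N+M},\qquad 1\le m\le N.\tag{3.4}$$

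Take any $x\in D$ and disjoint samples $S_1,\dots,S_N$. The rest of $\Omega$ splits into samples $T_1,\dots,T_M$. Using stability $M$ times, we obtain $p_1,\dots,p_M$ and a point $x'\in D$ that equals $x$ on every $S_l$ and equals $G(p_r,q_r)$ on $T_r$.

In each cell take the part of a set $T_r$ on which $\lambda x'$ is largest. These parts form a sample $S^+$ with
$$\int_{S^+}\lambda x'\,d\mu=\frac{h_P(\lambda)}{N+M}.$$
Form $S^-$ from $\lambda'$ in the same way. Both $S^+$ and $S^-$ are disjoint from all the $S_l$.

Bound $H(\nu^{m\pm1})$ from below by using $x'$, with $S_m$ replaced by $S^{\pm}$. For $l\ne m$ we have $\nu_l^{m+1}+\nu_l^{m-1}=2\nu_l^m$. For $l=m$ we have $\nu^{m+1}_m=\lambda$, $\nu_m^m=0$ and $\nu_m^{m-1}=\lambda'$. Therefore
$$H(\nu^{m+1})+H(\nu^{m-1})\ge2\sum_l\int_{S_l}\nu^m_lx\,d\mu+\frac{h_P(\lambda)+h_P(\lambda')}{N+M},$$
and (3.4) follows from (3.3).

*Step 4: summation.* Sum (3.4) over $m$. Since $\nu^{N+1}-\nu^N=(\lambda,\dots,\lambda)$ and $\nu^0-\nu^1=(\lambda',\dots,\lambda')$,
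$$\begin{aligned}\frac{N\gamma'}{N+M}&\le H(\nu^{N+1})-H(\nu^N)+H(\nu^0)-H(\nu^1)\\&\le H(\lambda,\dots,\lambda)+H(\lambda',\dots,\lambda')\\&\le h_D(\lambda)+h_D(\lambda')+\frac{M}{N+M}\langle|\lambda|+|\lambda'|,B\rangle.\end{aligned}$$
Let $N\to\infty$ and then $\varepsilon\to0$. This proves (3.2). ■

### 3.3 Subspaces, lower sets and solid sets

A set $C$ is *lower* if $f\in C$ and $g\le f$ imply $g\in C$. It is *solid* if $f\in C$ and $|g|\le|f|$ imply $g\in C$.

**Theorem 2** *Suppose that $C$ contains a stable set, and that $C$ is one of the following:*

*(a) an intersection of two closed half-spaces;*

*(b) a closed affine subspace, of any codimension; or*

*(c) a weakly closed set that is lower or solid.*

*Then $C$ contains a good box.*

**Proof.** Case (a) is Theorem 1.

(b) Write $C=c+V$. Choose countably many $\lambda_m\in V^\perp$ of norm at most one, so that the union $\Omega_0$ of the sets $\{\lambda_m\ne0\}$ has maximal measure. Every element of $V^\perp$ then vanishes a.e. off $\Omega_0$. Call it *full* if it is nonzero a.e. on $\Omega_0$.

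Full elements are dense in $V^\perp$. Indeed, let $\lambda\in V^\perp$, and let $\xi_m$ be independent and uniform on $[0,\delta]$. At almost every point of $\Omega_0$ the value of $\lambda+\sum2^{-m}\xi_m\lambda_m$ has a continuous distribution. By Fubini's theorem this function is almost surely full.

Let
$$Z=\bigcap_q\{1_{\Omega_0}G(p,q):p\in\Delta(I)\},$$
a compact convex set. If $\lambda$ is full, case (a) gives a good box $[a,b]$ on which $\langle\lambda,\cdot\rangle$ is identically $\langle\lambda,c\rangle$. This forces $a=b$ on $\Omega_0$. So $z=1_{\Omega_0}a$ belongs to $Z$ and satisfies $\langle\lambda,z-c\rangle=0$.

If $Z$ missed $C$, strict separation would give $\lambda\in V^\perp$ with $\min_{z\in Z}\langle\lambda,z-c\rangle>0$. This is an open condition, so $\lambda$ could be taken full, a contradiction. Let $z\in Z\cap C$. The box $[z-B1_{\Omega_0^c},\,z+B1_{\Omega_0^c}]$ is good. It lies in $C$, because functions that vanish on $\Omega_0$ belong to $V$.

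(c) Let $\phi(s)=s$ in the lower case and $\phi(s)=|s|$ in the solid case. Let $D\subset C\cap[-B,B]$ be stable, and choose $x_k\in D$ with
$$\int\phi(x_k)\,d\mu\ge\sup_{x\in D}\int\phi(x)\,d\mu-\frac1k.$$
The functions $\phi(x_k)$ belong to $C$. Passing to a subsequence, they converge weakly to some $b\in C$.

Fix $q$. By stability, whenever $w=1_A$,
$$\min_p\int w\,\big(\phi(G(p,q))-\phi(x_k)\big)\,d\mu\le\frac1k.$$
By (3.1) and the compactness of $\Delta(I)$, the same holds for every measurable $0\le w\le1$. The integral is convex and continuous in $p$, and affine in $w$. The minimax theorem of Sion (1958) therefore gives $p_k$ with
$$\int\big(\phi(G(p_k,q))-\phi(x_k)\big)^+d\mu\le\frac1k.$$
A limit point $p$ of $p_k$ satisfies $\int_A(\phi(G(p,q))-b)\,d\mu\le0$ for every $A$. Hence $\phi(G(p,q))\le b$. The required box is $[-B,b]$ in the lower case and $[-b,b]$ in the solid case. ■

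### 3.4 Three directions

Let $\Omega$ consist of three copies $\Omega_k$ of $[0,1]$, indexed by $k\in\mathbb Z_3$. Let $\mu_k$ be Lebesgue measure on $\Omega_k$, and let $\mu=\frac13\sum\mu_k$. Take
$$I=\mathbb Z_3,\qquad J=\{-1,1\},\qquad G(i,j)=j\,1_{\Omega_i}.$$

**Theorem 3** *In this game the set*
$$C=\Big\{f:\ \int f\,d\mu_k-\int f\,d\mu_{k-1}\le\frac{55}{84}\ \text{ for all }k\in\mathbb Z_3\Big\}$$
*contains a stable set but no good box.*

**Proof.** A good box contains $\sum p_k1_{\Omega_k}$ and $-\sum p'_k1_{\Omega_k}$ for some $p,p'\in\Delta(I)$. It then contains the function that equals the first on $\Omega_k$ and the second elsewhere. If it lay in $C$, we would have $p_k+p'_{k-1}\le55/84<2/3$ for every $k$. But these three sums add up to $2$.

We construct a stable set through its support function. On $[-\frac12,\frac12]^2$ consider the symmetric polynomial
$$W(x,y)=3xy(x+y)-2(x^3+y^3)+5(x+y)^2.$$
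Its derivatives satisfy
$$W_x=6xy+3y^2-6x^2+10(x+y)<14,$$
$$W_{xx}=6y-12x+10>0,\qquad W_{xy}=6x+6y+10>0.$$
Also, for any three numbers $x_k$,
$$\sum_kW_x(x_k,-x_{k-1})=\sum_kW_y(x_k,-x_{k-1})=-3\Big(\sum_kx_k\Big)^2.$$

On $[0,1]^2$ put
$$F(a,b)=\tfrac1{42}\Big(14(a+b)-W(a-\tfrac12,b-\tfrac12)+W(-\tfrac12,-\tfrac12)\Big).$$
Then $F(0,0)=0$ and $F(1,1)=(28-\frac12)/42=55/84$. The derivatives $F_a$ and $F_b$ are positive and decrease in both variables. For every $\theta\in[0,1]^3$,
$$\sum_kF_a(\theta_k,1-\theta_{k-1})\ge1,\qquad\sum_kF_b(\theta_k,1-\theta_{k-1})\ge1.\tag{3.5}$$

For $\nu\in L_2$ define
$$h(\nu)=\sum_k\int_0^\infty F\big(\mu_k(\nu>s),\ \mu_{k-1}(\nu<-s)\big)\,ds.$$
We use Choquet's theorem (see Denneberg, 1994, Chapter 6): if $v$ is a monotone submodular set function with $v(\emptyset)=0$, then $g\mapsto\int_0^\infty v(g>s)\,ds$ is monotone and sublinear on nonnegative functions.

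The $k$-th term of $h$ is this integral for $v(S)=F(\mu_k(S),\mu_{k-1}(S))$ and $g=\nu^+1_{\Omega_k}+\nu^-1_{\Omega_{k-1}}$. This $v$ is monotone and submodular, because $F_a$ and $F_b$ are positive and decreasing. So $h$ is sublinear. It is bounded by a multiple of $\|\nu\|$, and hence continuous.

Write $(\nu,x)=3\langle\nu,x\rangle=\sum_k\int\nu x\,d\mu_k$. By the Hahn–Banach theorem,
$$D=\{x:(\nu,x)\le h(\nu)\text{ for all }\nu\}$$
is a nonempty closed convex set with $\sup_{x\in D}(\nu,x)=h(\nu)$. Since $h(1_{\Omega_k}-1_{\Omega_{k-1}})=F(1,1)$, we have $D\subset C$.

It remains to prove stability. Fix $\nu$ and $A$, and put $\theta_k=\mu_k(\nu>0)$. In both $h(\nu)$ and $h(1_{A^c}\nu)$, the arguments of $F$ in the $k$-th term are at most $(\theta_k,1-\theta_{k-1})$. Since the derivatives decrease, and by (3.5),
$$\begin{aligned}h(\nu)-h(1_{A^c}\nu)&\ge\sum_k\Big(F_a(\theta_k,1-\theta_{k-1})\int_A\nu^+d\mu_k+F_b(\theta_k,1-\theta_{k-1})\int_A\nu^-d\mu_{k-1}\Big)\\&\ge\min_k\int_A\nu^+d\mu_k+\min_k\int_A\nu^-d\mu_k.\end{aligned}$$
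If $q$ has mean $\bar q\in[-1,1]$, the last expression is at least
$$\min_k\ \bar q\int_A\nu\,d\mu_k=\min_p\,(1_A\nu,G(p,q)).$$
Thus for $x\in D$ we have $\min_p(\nu,x[A,G(p,q)])\le h(\nu)$ for every $\nu$. So the compact convex set $\{x[A,G(p,q)]:p\in\Delta(I)\}$ cannot be strictly separated from $D$, and it meets $D$. ■

## 4 Games with an Arbitrary Indicator

In this section $\mu$ is arbitrary. We reduce universal approachability to an exact problem, in which player 2 announces his mixed action.

A *script* is a finite sequence $s=(A_0,q_0,\dots,A_n,q_n)$ with $A_0=\Omega$. A *rule* $\rho$ assigns an element of $\Delta(I)$ to every script. Writing $p_m=\rho(A_0,q_0,\dots,A_m,q_m)$, put
$$z_\rho(s)=\frac{\sum_{m=0}^n1_{A_m}G(p_m,q_m)}{\sum_{m=0}^n1_{A_m}}.$$
The rule *keeps* $C$ if $z_\rho(s)\in C$ for every script $s$. The set of rules is compact in the product topology, and $\rho\mapsto z_\rho(s)$ is continuous into $L_2$ with its norm.

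**Theorem 4** *Suppose that $C$ is nonempty and closed. The following are equivalent:*

*(a) $C$ is universally approachable;*

*(b) some rule keeps $C$;*

*(c) player 1 has a strategy that uses at stage $n$ only the past actions and $A_1,\dots,A_n$, and that generates points $z_n\in C\cap[-B,B]$ with the following property. For every indicator and every strategy of player 2, along almost every play,*
$$\limsup_n\sqrt{\frac{t_n}{\log\log t_n}}\ |\bar Y_n-z_n|\le8B\qquad\mu\text{-a.e. on }\{t_n\to\infty\}.$$

The strategy follows a fictitious play, by the saddle-point device of Bernstein and Shimkin (2015). The potential that steers it is a mixture of stopped capital processes, as in Shafer and Vovk (2001).

**Proof.** Dominated convergence shows that (c) implies (a).

*(b) implies (c).* Let $\rho$ keep $C$, and fix any $q_0^*$. At stage $n$ player 1 chooses a mixed action $p_n$ and a fictitious action $q_n^*$, as specified below. He forms the script $s_n=(\Omega,q_0^*,A_1,q_1^*,\dots,A_n,q_n^*)$ and sets $p_n^*=\rho(s_n)$ and $z_n=z_\rho(s_n)$. Let
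$$X_n=\frac{1_{A_n}}{2B}\big(G(i_n,j_n)-G(p_n^*,q_n^*)\big),\qquad S_n=\sum_{m=1}^nX_m.$$
Then $|X_n|\le1_{A_n}$, and wherever $t_n>0$,
$$|\bar Y_n-z_n|\le\frac{2B(|S_n|+1)}{t_n}.\tag{4.1}$$

For $k\ge4$ put $\eta_k=(2^{1-k}\log k)^{1/2}<\frac12$. For $\sigma=\pm1$ define functions on $\Omega$ by $M_0^{k,\sigma}=1$ and
$$M_n^{k,\sigma}=M_{n-1}^{k,\sigma}\big(1+\sigma\eta_kX_n1_{\{M_{n-1}^{k,\sigma}<k^2\}}\big).$$
Each of these processes is positive, and it stops once it is at least $k^2$. The potential $\Phi_n=\sum_{k,\sigma}k^{-2}\int M_n^{k,\sigma}d\mu$ satisfies $\Phi_0<1$ and
$$\Phi_n-\Phi_{n-1}=\langle\lambda_n,\ G(i_n,j_n)-G(p_n^*,q_n^*)\rangle,$$
where
$$\lambda_n=\frac{1_{A_n}}{2B}\sum_{k,\sigma}\frac{\sigma\eta_k}{k^2}\,M_{n-1}^{k,\sigma}\,1_{\{M_{n-1}^{k,\sigma}<k^2\}}.$$
The function $\lambda_n$ is bounded, and player 1 knows it before he moves.

Let $(p_n,q_n^*)$ be a saddle point of the matrix game $\langle\lambda_n,G(i,j)\rangle$, with player 1 minimizing. For every $q$,
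$$\langle\lambda_n,G(p_n,q)\rangle\le\langle\lambda_n,G(p_n,q_n^*)\rangle\le\langle\lambda_n,G(p_n^*,q_n^*)\rangle.$$
Hence $E\Phi_n<1$ for all $n$. A stopped process contributes at least $1$ to the integrand of $\Phi_n$. By monotone convergence, for almost every play and almost every $\omega$, only finitely many of the processes ever stop.

Suppose that neither process with index $k$ stops. The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, gives
$$\eta_k|S_n|-\eta_k^2t_n\le2\log k\quad\text{for all }n.$$
When $2^{k-1}<t_n\le2^k$, this yields $|S_n|\le2(2^{k+1}\log k)^{1/2}\le4(t_n\log k)^{1/2}$. Together with (4.1), this proves (c).

*(a) implies (b).* Suppose that no rule keeps $C$. By compactness there are $\varepsilon>0$ and a finite set $\mathcal T$ of scripts, closed under prefixes, such that every rule has $\operatorname{dist}(z_\rho(s),C)>\varepsilon$ for some $s\in\mathcal T$. Let $K$ bound the number of pairs in these scripts.

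Consider the following auxiliary game of perfect information. An opponent builds a script in $\mathcal T$, one pair $(A,q)$ at a time, and player 1 answers each pair with some $p$. The opponent wins, and the game ends, once the resulting average is more than $\varepsilon$ away from $C$. A winning strategy of player 1 would extend to a rule that contradicts the choice of $\mathcal T$. The game has bounded length, so by backward induction the opponent has a winning strategy.

Divide the real game into rounds $r=1,2,\dots$, each of which simulates one play of this strategy. In round $r$, a move $(A,q)$ is a block of $r!$ stages in which $A$ is active and player 2 draws independently from $q$. The empirical distribution $\hat p$ of player 1's actions in the block serves as his answer. The active sets depend only on past actions, so they define an indicator. It is proper, because each round starts with $A=\Omega$.

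Fix any strategy of player 1. In a block of round $r$, the frequency of $(i,j)$ minus $\hat p(i)q(j)$ is an average of $r!$ martingale differences bounded by one. Its second moment is at most $1/r!$. Each round has at most $K$ blocks, so these errors tend to zero almost surely.

Every coordinate is active at least $r!$ times in round $r$, while all earlier rounds together contain $o(r!)$ stages. So the distance between $\bar Y_n$ at the end of round $r$ and the final average of the simulated play tends to zero. Hence $\limsup_n\operatorname{dist}(\bar Y_n,C)\ge\varepsilon$ almost surely. ■

**Remark.** The proof gives a dichotomy. Either one strategy of player 1 succeeds under all proper indicators, or one proper indicator and one strategy of player 2 defeat all strategies of player 1 by a fixed margin.

## 5 The Nonatomic Case

A rule may have to remember the clocks. On a nonatomic space the clocks disappear from the criterion.

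**Theorem 5** *Suppose that $\mu$ is nonatomic and that $C$ is nonempty and weakly closed. The following are equivalent:*

*(a) $C$ is universally approachable;*

*(b) $C$ contains a stable set;*

*(c) $C$ contains an L-set.*

The theorem covers all closed convex sets and their finite unions. It also covers every closed condition on finitely many integrals $\langle\lambda,f\rangle$.

**Proof.** Lemma 1 and Proposition 1 show that (b) and (c) are equivalent.

Let $D\subset C$ be an L-set. Appending a pair $(A_n,q_n)$ to a script changes the average $z$ to
$$z+w(G(p_n,q_n)-z),\qquad w=\frac{1_{A_n}}{\sum_{m=0}^n1_{A_m}}.$$
By Proposition 1(b), we can choose $p_n$ inductively so that the average stays in $D$. For $n=0$ use $w=1$ and any $z\in D$. This rule keeps $C$, so Theorem 4 gives (a).

Conversely, assume (a), and let $\rho$ keep $C$. For any rule $\pi$ and script $s$, let $x_\pi(s)$ be obtained by overwriting with $G(p_m,q_m)$ on $A_m$, for $m=0,\dots,n$ in this order, where the $p_m$ are the answers of $\pi$. The set of all the points $x_\pi(s)$ is stable by construction. We need a rule $\pi$ for which this set lies in $C$.

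For an integer $L\ge2$, let $s^L$ be the script in which the pair $(A_m,q_m)$ of $s$ is repeated $L^m$ times. Let $\rho_L(s)$ be the mean of the answers of $\rho$ to the copies of the last pair. Then
$$z_\rho(s^L)=\frac{\sum_mL^m1_{A_m}G(p_m,q_m)}{\sum_mL^m1_{A_m}},$$
where the $p_m$ are the answers of $\rho_L$ along $s$. At each $\omega$, the indices before the last active one have total relative weight at most $1/(L-1)$. Therefore
$$\operatorname{dist}(x_{\rho_L}(s),C)\le\frac{2\|B\|}{L-1}.$$
The map $\pi\mapsto x_\pi(s)$ is continuous in norm. So any cluster point $\pi$ of the rules $\rho_L$ has $x_\pi(s)\in C$ for every $s$. ■

Theorems 2, 3 and 5 together give the following.

**Corollary 1** *Suppose that $\mu$ is nonatomic. An intersection of two closed half-spaces, a closed affine subspace, or a weakly closed lower or solid set is universally approachable if and only if it contains a good box. On the other hand, in the game of Section 3.4 an intersection of three half-spaces is universally approachable and contains no good box.*

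**Example.** Split $\Omega$ into two groups of equal measure, and let $C$ be the hyperplane on which the groups have equal means. A box inside $C$ is a single point. So $C$ is universally approachable if and only if there is one $z\in C$ such that every $q$ has a reply with $G(p,q)=z$.

Let $i,j\in\{-1,1\}$, with payoff $j+i$ on the first group and $j-i$ on the second. No such $z$ exists. Yet each of the two half-spaces bounded by $C$ contains a good box, obtained from a constant action. Blackwell's reduction of a convex target to the half-spaces containing it therefore fails for universal approachability.

## 6 Activation as Private Information

For $\nu\ge0$ in $L_2$, let $u(\nu)=\min_p\max_q\langle\nu,G(p,q)\rangle$, and put
$$\operatorname{Cav}u(\nu)=\sup\Big\{\sum_{m=1}^Mu(\nu_m):\ M\ge1,\ \nu_m\ge0,\ \sum_m\nu_m=\nu\Big\}.$$
For a closed convex lower set, the dual condition reads $u\le h_C$.

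**Theorem 6** *Suppose that $\mu$ is nonatomic and that $C$ is nonempty, closed, convex and lower. Then $C$ is universally approachable if and only if $\operatorname{Cav}u(\nu)\le h_C(\nu)$ for all $\nu\ge0$. In particular, $\{f:\int f\,d\mu\le c\}$ is universally approachable if and only if $c\ge\operatorname{Cav}u(1)$.*

**Proof.** Let $U$ be the set of all $b\in L_2$ such that every $q$ has a reply with $G(p,q)\le b$. By separation, $b\in U$ if and only if $\langle\nu,b\rangle\ge u(\nu)$ for all $\nu\ge0$. This is equivalent to $\langle\nu,b\rangle\ge\operatorname{Cav}u(\nu)$ for all $\nu\ge0$.

The function $\operatorname{Cav}u$ is superadditive and positively homogeneous. Writing $\nu_m=w_m\nu$ with $\sum w_m=1$ shows that it is Lipschitz with constant $\|B\|$. It is therefore the infimum of the continuous linear functionals above it:
$$\operatorname{Cav}u(\nu)=\inf_{b\in U}\langle\nu,b\rangle=\min_{b\in U_0}\langle\nu,b\rangle.$$
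Here $U_0=U\cap[-B,B]$ is convex and weakly compact, and we used that $\min(b,B)\in U_0$ for $b\in U$.

By Corollary 1, $C$ is universally approachable if and only if it meets $U_0$. A functional bounded above on a lower set is nonnegative, so separation of $U_0$ from $C$ completes the proof. ■

Suppose that $G$ is constant on the cells of a finite partition. By Aumann and Maschler (1995), $\operatorname{Cav}u(1)$ is then the value of the repeated game in which a cell is drawn according to $\mu$ and revealed only to the maximizer. The duality between $\operatorname{Cav}u$ and the set $U$ is the one behind their strategy for the uninformed player. In our game nothing is hidden from player 1, who even knows the indicator. Nevertheless, the best bound he can guarantee under all indicators is the same.

## 7 Final Remarks and Comments

### 7.1 Atoms

Both characterizations in Theorem 5 fail when $\Omega$ consists of two equally likely points.

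*Stability is not sufficient.* Let $G(i,j)=(j+2i,\,j+3i)$ for $i,j=\pm1$, and identify mixed actions with their means. The segment $D=\{(y,y):|y|\le1\}$ is stable: use $p=0$ when both coordinates are overwritten, and $p=(y-q)/2$ or $p=(y-q)/3$ when one is.

Suppose that after the active sets $\Omega$ and $\{2\}$ a rule has average $(y,y)$. After a further pair $(\Omega,q)$ the two coordinates differ by
$$\frac{y+q+2p}2-\frac{2y+q+3p}3=\frac{q-y}6,$$
whatever $p$ is. So no rule keeps $D$.

*Lehrer's condition is not necessary.* Consider the payoff matrix
$$\begin{pmatrix}(0,2)&(0,1)\\(1,0)&(2,0)\\(1,0)&(0,1)\end{pmatrix}.$$
Player 1 plays row $k$ when only coordinate $k$ is active, and row 3 when both are. The average then stays in $C=\{x:x_1+x_2\le1\}$.

Let $x$ maximize $x_1+x_2$ on an L-set. It is the closest point to $x+(1,1)$. Applying (2.1) with $w=(1,\frac12)$ and the first column gives $2x_1+x_2\ge2$. Symmetrically, $x_1+2x_2\ge2$. So $x\notin C$.

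The nonatomic theory does describe what holds in all finite populations at once. Suppose that increasing finite fields $\mathcal F_N$ generate $\mathcal F$. The defeating indicator in Theorem 4 uses finitely many sets. Replacing them by sufficiently close sets in some $\mathcal F_N$ changes every simulated average by less than $\varepsilon/2$. Hence a closed set is universally approachable if and only if, for every $N$, it is approachable under every proper $\mathcal F_N$-valued indicator.

### 7.2 About closest points

Let $g_n$ be payoffs that vanish off $A_n$ and are dominated by an $L_2$ function, with $t_n\to\infty$ a.e. Let $\bar g_n$ be their averages, and let $R_n=\bar g_n-\operatorname{Proj}_C\bar g_n$. Lehrer (2002, Section 7.1) conjectured that for convex $C$ the condition
$$\limsup_N\sum_{n=2}^N\Big\langle R_{n-1},\ \frac{1_{A_n}}{t_n}\big(g_n-\operatorname{Proj}_C\bar g_{n-1}\big)\Big\rangle<\infty\tag{7.1}$$
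implies $R_n\to0$ a.e. This is false. The example also shows that convergence through closest points can be lost when the target is enlarged.

Split $[0,1]$ into intervals $\Omega_1,\Omega_2,\Omega_3$ of length $\frac13$, and put $\delta_k=2^{-k}/3$ for $k\ge1$. Choose:

- decreasing sets $E_k\subset\Omega_1$ of measure $\delta_k$;
- for each $k$, a partition of $\Omega_3$ into sets $T_{kl}$, $1\le l\le2^k$, of measure $\delta_k$;
- mutually orthogonal functions $r_{kl}$ with $|r_{kl}|=1_{\Omega_2}$.

Put
$$\nu_{kl}=1_{E_k}+3\delta_kr_{kl}+1_{T_{kl}},\qquad C=\{f:\langle\nu_{kl},f\rangle\le\delta_k\text{ for all }k,l\}.$$
This closed convex set contains the box $Q=[-1_{\Omega_2},1_{\Omega_2}]$.

For $0\le s\le1$, the function $f=1_{E_k}+sr_{kl}$ exceeds constraint $(k,l)$ by $s\delta_k$ and satisfies all the others. The $\nu_{kl}$ have nonnegative inner products, so projecting onto that one half-space lands in $C$. Thus
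$$f-\operatorname{Proj}_Cf=\frac{s\,\nu_{kl}}{2+3\delta_k}.\tag{7.2}$$

Start with $A_1=\Omega$ and $g_1=1_{E_1}$. In phase $k$, do the following for each $l$ in turn, with only $\Omega_2$ active. If its clock shows $t$, pay $2r_{kl}$ for $t$ stages and then $-r_{kl}$ for $2t$ stages. The parameter $s$ rises from $0$ to $1$ and returns to $0$. End the phase by activating only $\Omega_1\cup\Omega_3$ until its clock doubles, paying $2\cdot1_{E_{k+1}}-1_{E_k}$. This moves the average from $1_{E_k}$ to $1_{E_{k+1}}$ inside $C$. All payoffs are bounded by $2$, and all clocks tend to infinity.

The $n$-th term of (7.1) equals
$$\langle R_{n-1},\bar g_n-\bar g_{n-1}\rangle+\int_{A_n}\frac{R_{n-1}^2}{t_n}\,d\mu.$$
The convex function $\frac12\operatorname{dist}(\cdot,C)^2$ has gradient $R_{n-1}$ at $\bar g_{n-1}$. So the first part is at most $\frac12(\|R_n\|^2-\|R_{n-1}\|^2)$, which has bounded partial sums. By (7.2), the second parts sum to at most $\sum_k2^k\delta_k^2\log4<\infty$. Hence (7.1) holds.

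Yet (7.2) with $s=1$ gives $\limsup R_n\ge\frac13$ throughout $\Omega_3$. Meanwhile $\bar g_n-\operatorname{Proj}_Q\bar g_n=1_{\Omega_1}\bar g_n$ tends to zero a.e., although $Q\subset C$.

### 7.3 Two questions

The advantage over boxes in Theorem 3 is small. Is there an absolute constant $K$ such that, on a nonatomic space, $KC$ contains a good box whenever $C=-C$ is convex and universally approachable?

The defeating indicator in Theorem 4 reacts to player 1's actions. Which sets are approachable under every proper indicator that depends on the date alone?
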